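# Prediction in Multivariate Mixed Linear Models with Equal Replications under Second Moments Only

Claude

*Autonomous unpublished manuscript*

We study the prediction of $k$ small area mean vectors of dimension $p$, with $r\ge2$ replications in every area and $q$ area-level regressors that include an intercept. The errors are assumed only to be independent and identically distributed with mean zero and a finite, nonsingular, unknown covariance matrix, and the loss is the invariant quadratic loss. We show that there is a constant $C_r$, depending on $r$ alone, such that for $k>C_r(p+q)$ the usual empirical best linear unbiased predictor has a strictly smaller risk than the area sample means. This holds for every such error distribution and every configuration of the true means. For uncorrelated random effects with a common finite covariance, the predictor attains at least the fraction $1-C_r(p+q)/k$ of the risk reduction available when both covariance matrices are known. In the model with an intercept only, no predictor can improve on the order $p/k$ of this shortfall, even under normality. The proof replaces the Stein–Haff identity by an inequality obtained from permutations of the errors inside random blocks of areas.

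*Key words and phrases:* Multivariate mixed linear model, small area estimation, empirical best linear unbiased predictor, Efron–Morris estimator, distribution-free dominance, relative savings loss, order restriction, high dimension.

*AMS subject classifications:* Primary 62J07, 62H12, Secondary 62C12, 62C20.

## 1 Introduction

The best linear unbiased predictor (BLUP) in a mixed linear model is defined through first and second moments. It improves on the direct estimator, the matrix of area sample means, whatever the distributions are. In practice the covariance components must be estimated, which gives the empirical BLUP (EBLUP); see Fuller and Harter (1987) for the multivariate case. A basic question is whether the improvement survives this step under the assumptions that justified the BLUP.

Under normality much is known, beginning with Efron and Morris (1972, 1976) and Konno (1991). For equal replications, Kubokawa and Srivastava (1999) reduced the problem to estimating a ratio of two covariance matrices. They obtained exact dominance results from the Stein–Haff identity (Haff (1979)), showed that truncating the eigenvalues of the estimated ratio at one gives a further improvement, and carried their results over to fixed effects. Matsuda (2022) gave an oracle inequality for the Efron–Morris estimator with known covariance.

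Outside normality, exact results have rested on other structure. Cellier, Fourdrinier and Robert (1989) and Kubokawa and Srivastava (2001) assumed that all the errors jointly have an elliptically contoured law, which forces normality if they are independent. Shinozaki (1984), Xu (1997) and Fathi, Goldstein, Reinert and Saumard (2022) studied shrinkage of a mean vector using known moments, sign invariance, or conditions on Stein kernels and zero-bias couplings. Studies of the EBLUP such as Lahiri and Rao (1995) and Ito and Kubokawa (2018) give expansions as the number of areas grows, with the dimension and the distributions fixed. Ignatiadis, Saha, Sun and Muralidharan (2023) used replications to treat unknown error laws in a univariate empirical Bayes problem. We know of no earlier finite-sample guarantee for the multivariate EBLUP under second moments alone.

There is a reason to doubt that one exists. With only two moments, the sample covariance matrix is not uniformly consistent even in a fixed dimension. It can be singular with probability close to one, and nearly all of the risk can come from samples that contain one enormous error. The EBLUP therefore need not be close to the BLUP. We prove that, for fixed $r$ and enough areas, its excess risk over the BLUP is nevertheless at most of the same order as in normal theory. The number of areas required grows only linearly with the dimension.

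In Section 2 we state the result and put the problem in a canonical form. Section 3 bounds several moments of leverages by changing one observation at a time. Section 4 gives a distribution-free substitute for the Stein–Haff identity. Section 5 combines it with the order restriction to obtain dominance in the fixed effects and mixed models. Section 6 shows that the order $p/k$ is optimal, and Section 7 contains remarks.

## 2 The Model and the Main Result

### 2.1 The prediction problem

Consider $p$-variate observations
$$
y_{ij}=\theta_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,r, \tag{2.1}
$$
with known $q\times1$ covariates $b_1,\dots,b_k$. We call $i$ an *area* and $(i,j)$ a *cell*, and assume the following throughout.

**(A1)** $r\ge2$. The matrix $(b_1,\dots,b_k)$ has rank $q<k$, and its row space contains $(1,\dots,1)$.

**(A2)** The $\epsilon_{ij}$ are independent and identically distributed, with mean $0$ and a finite positive definite covariance matrix $\Sigma$.

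In the *fixed effects model*, $\Theta=(\theta_1,\dots,\theta_k)$ is an arbitrary $p\times k$ matrix. In the *mixed model*, $\theta_i=\beta b_i+\alpha_i$. Here the $\alpha_i$ are uncorrelated, have mean $0$ and a common finite covariance matrix $\Sigma_A\ge0$, and are jointly independent of the errors. All distributions and parameters are unknown. The risk is
$$
R(\widehat\Theta)=E\,\mathrm{tr}\,(\widehat\Theta-\Theta)'\Sigma^{-1}(\widehat\Theta-\Theta). \tag{2.2}
$$
The direct estimator $\overline Y=(\bar y_{1\cdot},\dots,\bar y_{k\cdot})$ has risk $pk/r$.

Let $H_1$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of the row space in (A1). Put $m=k-q$, $n=k(r-1)$ and
$$
S=\sum_{i,j}(y_{ij}-\bar y_{i\cdot})(y_{ij}-\bar y_{i\cdot})',\qquad W_1=r\,\overline YH_1\overline Y',\qquad \Lambda_1=r\,\Theta H_1\Theta'.
$$
The BLUP in the mixed model is $\widehat\Theta^{B}=\overline Y-\Delta\overline YH_1$, where $\Delta=\Sigma(\Sigma+r\Sigma_A)^{-1}$. A calculation with second moments gives
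$$
R(\overline Y)-R(\widehat\Theta^B)=\frac mr\,\mathrm{tr}\,\Delta. \tag{2.3}
$$

Choose a nonsingular $A$ with $S=A\,\mathrm{diag}(s_j)A'$ and $W_1=A\,\mathrm{diag}(w_j)A'$. This is possible even when both matrices are singular. For $a>0$ define
$$
\widehat\Theta_a=\overline Y-A\,\mathrm{diag}\Big(\min\Big\{1,\frac{as_j}{w_j}\Big\}\Big)A^{-1}\,\overline YH_1, \tag{2.4}
$$
where the minimum is read as $1$ if $w_j=0$. Section 2.2 shows that the choice of $A$ does not matter.

For $a=m/n$, this is the usual EBLUP, based on the normal-theory restricted maximum likelihood estimates (Amemiya (1985)). For $a=(m-p-1)/(n+p+1)$, it is the componentwise truncation of the rule $\widehat\Delta_0$ of Kubokawa and Srivastava (1999).

**Theorem 1.** *For every $r\ge2$ there is a finite constant $C_r$, depending only on $r$, with the following property. Assume (A1), (A2) and $k>C_r(p+q)$, and let*
$$
\frac{m-p-1}{n+p+1}\le a\le\frac mn .
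$$

*(1) In the fixed effects model, for every $\Theta$,*
$$
R(\overline Y)-R(\widehat\Theta_a)\ \ge\ \Big(1-C_r\frac{p+q}{k}\Big)\,\frac mr\,\mathrm{tr}\,\Sigma\big(\Sigma+m^{-1}\Lambda_1\big)^{-1}\ >\ 0 .
$$

*(2) In the mixed model,*
$$
R(\overline Y)-R(\widehat\Theta_a)\ \ge\ \Big(1-C_r\frac{p+q}{k}\Big)\big\{R(\overline Y)-R(\widehat\Theta^B)\big\}\ >\ 0 .
$$

In particular, $R(\widehat\Theta_a)-R(\widehat\Theta^B)\le C_r(p+q)\,r^{-1}\mathrm{tr}\,\Delta$. For comparison, under normality the excess risk of the untruncated rule $\widehat\Delta_0$ is exactly
$$
(p+1)\,\frac{m+n}{n+p+1}\;r^{-1}\mathrm{tr}\,\Delta
$$
(Kubokawa and Srivastava (1999), Section 2).

### 2.2 A canonical form

We write $B^+$ for the Moore–Penrose inverse, $B^{+1/2}$ for its square root, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The notation $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $r$, and $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$. For symmetric matrices these refer to the nonnegative definite order.

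Let $V\ge0$, $W=ZZ'$ and $B=V+W$. For a real function $\psi$ on $[0,1]$, set
$$
\Xi=\Xi_\psi(V,B)=B^{+1/2}\,\psi\big(B^{+1/2}VB^{+1/2}\big)\,B^{+1/2}. \tag{2.5}
$$
Suppose that $V=\sum_jv_ja_ja_j'$ and $W=\sum_jw_ja_ja_j'$ for a basis $(a_j)$. The vectors $(v_j+w_j)^{1/2}B^{+1/2}a_j$ with $v_j+w_j>0$ are then orthonormal eigenvectors of $B^{+1/2}VB^{+1/2}$. Hence, for these $j$,
$$
V\Xi\,a_j=x_j\psi(x_j)\,a_j,\qquad x_j=v_j/(v_j+w_j). \tag{2.6}
$$
It follows that the action of $V\Xi$ on the range of $B$ is equivariant under nonsingular linear changes of coordinates.

Put $a_0=(k-1)/n$ and $\vartheta=a/a_0$, and let
$$
\psi_\vartheta(x)=1/\max\{x,(1-x)/\vartheta\}.
$$
By (2.6), the term subtracted in (2.4) is $r^{-1/2}V\Xi Z$, with $V=a_0S$, $Z=\sqrt r\,\overline YH_1$ and $\psi=\psi_\vartheta$. In particular, it does not depend on $A$.

From here until the last step of Section 5, $\Theta$ is fixed. By equivariance we take $\Sigma=I_p$. Subtracting a regression function from $\Theta$ does not change the loss of (2.4), so we also take $\Theta=\Theta H_1$.

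We now treat the covariates as additional responses observed without error. Choose a basis of the vectors in the row space of (A1) that are orthogonal to $(1,\dots,1)$, and append these $q-1$ rows to $\Theta$. Append zeros to the errors. From now on $y_{ij}$, $\Theta$, $S$ and $\Sigma$ refer to the enlarged model, so that
$$
d=p+q-1,\qquad \Sigma=\mathrm{diag}(I_p,0)
$$
are its dimension and error covariance. With $H=I_k-k^{-1}\mathbf 1\mathbf 1'$, define
$$
\begin{gathered}
Z=\sqrt r\,\overline YH,\qquad M=\sqrt r\,\Theta H,\qquad U=Z-M,\qquad \Lambda=MM',\qquad Q=UU',\\
V=a_0S,\qquad W=ZZ',\qquad B=V+W,\qquad N=ZU'-V .
\end{gathered}
$$
The upper $p\times p$ block of $\Lambda$ is $\Lambda_1$, and
$$
EV=EQ=(k-1)\Sigma,\qquad EW=\Lambda+(k-1)\Sigma. \tag{2.7}
$$

The enlargement does not change the predictor. Indeed, subtract from the first $p$ rows of $Z$ their least squares regression on the other rows. This change of coordinates leaves $V$ unchanged, makes $W$ block diagonal with upper block $W_1$, and fixes every vector whose last $q-1$ entries vanish. So for $\psi=\psi_\vartheta$, the first $p$ rows of $r^{-1/2}V\Xi Z$ are the term subtracted in (2.4), and its other rows vanish. Expanding the loss gives
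$$
r\{R(\overline Y)-R(\widehat\Theta_a)\}=E\,\mathrm{tr}\,(2V\Xi V-V\Xi W\Xi V)+2E\,\mathrm{tr}\,V\Xi N. \tag{2.8}
$$
For bounded $\psi$, both traces are bounded in absolute value by a multiple of $\mathrm{tr}(V+Q)$, so they are integrable. Our task is to show that the last term in (2.8) is small compared with
$$
\gamma=E\,\mathrm{tr}\,VB^+V .
$$

We use the following standard facts. The matrices in (F1)–(F3) other than $X$ are nonnegative definite.

**(F1)** If $B_1\le cB_2$, then $x'B_2^+x\le c\,x'B_1^+x$ for $x$ in the range of $B_1$. If $A\le B$, then $AB^+A\le A$ and $\mathrm{tr}\,AB^+\le\mathrm{rank}\,A$.

**(F2)** On $\{V\le B\}$, the function $\mathrm{tr}\,VB^+V=\sup_X\mathrm{tr}(2X'V-X'BX)$ is jointly convex.

**(F3)** For fixed $A_0$, the function $A\mapsto\mathrm{tr}\,A(A+A_0)^+$ is increasing and concave. This follows by replacing $A_0$ with $A_0+sI$ and letting $s\downarrow0$.

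**(F4)** If $f$ has Lipschitz constant $c$ on an interval containing the spectra of symmetric matrices $A_1,A_2$, then $\|f(A_1)-f(A_2)\|\le c\|A_1-A_2\|$.

## 3 Moments of Leverages

### 3.1 Bounds in terms of $\gamma$

Write $V=\sum_iV_i$, where $V_i$ is $a_0$ times the matrix of sums of squares and products within area $i$. For a set $J$ of areas, put $V_J=\sum_{i\in J}V_i$, $V_{-J}=V-V_J$ and
$$
\begin{aligned}
t_J&=\mathrm{tr}\,V_JB^+, &\qquad \sigma_J&=\mathrm{tr}\,V_J,\\
\xi_J&=\mathrm{tr}\,V_JV_{-J}B^+V_{-J}, &\qquad \eta_J&=\mathrm{tr}\,V_JV_{-J}.
\end{aligned}
$$
We write $t_i,\sigma_i,\xi_i$ when $J=\{i\}$, and put $\tau=\sum_it_i=\mathrm{tr}\,VB^+$. By (F1), $t_i\le r-1$.

**Proposition 1.** *For every fixed set $J$ of areas,*
$$
E\xi_J\lesssim|J|\{\gamma+E[\sigma_Jt_J]\}+E[t_J\,\mathrm{tr}\,V], \tag{3.1}
$$
$$
E[\min(1,t_J)\,\eta_J]\lesssim kE[\sigma_Jt_J]+E[\sigma_J\tau]. \tag{3.2}
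$$
*If $p\le k$, then also*
$$
kE\tau\lesssim\gamma,\qquad E\sum_i\sigma_it_i\lesssim\gamma,\qquad E[\tau\,\mathrm{tr}\,V]\lesssim p\gamma. \tag{3.3}
$$

No lower bound on the eigenvalues of $B$ is needed. Leverages and leave-one-out comparisons serve the same purpose in distribution-free regression; see Forster and Warmuth (2002). Here we do not delete an area, since that would remove its signal as well as its errors. Instead we replace one observation by the mean of its fellow replications.

### 3.2 Proofs

Let $u$ be a cell of area $i$, with residual $\rho_u=y_u-\bar y_{i\cdot}$, and put $\lambda_u=\rho_u'B^+\rho_u$. Then $\sum_{u\in i}\lambda_u\asymp t_i$. A superscript $u$ marks a matrix computed after $y_u$ is replaced by the mean of the other $r-1$ observations in its area. Such a matrix does not depend on $\epsilon_u$.

**Lemma 1.** *Let $A$ and $F$ be nonnegative definite functions of the errors other than $\epsilon_u$, with $A\le V^u$. Then*
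$$
E[\epsilon_u'AB^+A\epsilon_u]\lesssim E\,\mathrm{tr}\,AB^+A+E[\lambda_u\mathrm{tr}\,V], \tag{3.4}
$$
$$
E[\epsilon_u'F\epsilon_u\,\min(1,\mathrm{tr}\,AB^+)]\lesssim E[(\mathrm{tr}\,F)(\mathrm{tr}\,AB^++\lambda_u)]. \tag{3.5}
$$

**Proof.** We have $V-V^u=a_0r(r-1)^{-1}\rho_u\rho_u'$, and $Z-Z^u=\rho_uw'$ for a fixed vector $w$ with $\|w\|^2\le2$. Hence
$$
B^u\lesssim B\lesssim B^u+\rho_u\rho_u'.
$$
Since $\rho_u\rho_u'\le\lambda_uB$, there is $c_0>0$, depending only on $r$, such that $B\lesssim B^u$ whenever $\lambda_u\le c_0$.

By (F1) we may replace $B$ with $B^u$ on the left sides of (3.4) and (3.5), at the cost of a constant factor. Integrating out $\epsilon_u$ and using $\Sigma\le I$ gives the bounds
$$
E\,\mathrm{tr}\,A(B^u)^+A\qquad\text{and}\qquad E[(\mathrm{tr}\,F)\min(1,\mathrm{tr}\,A(B^u)^+)].
$$
On $\{\lambda_u\le c_0\}$, replace $B^u$ with $B$ again. On the complement, whose indicator is at most $\lambda_u/c_0$, use $A(B^u)^+A\le V$ in the first bound and $\min(1,\cdot)\le1$ in the second. □

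**Proof of Proposition 1.** We repeatedly use $V_i\le\sum_{u\in i}\epsilon_u\epsilon_u'$.

For (3.1), apply (3.4) with $A=V_{-J}$ to every cell of the areas in $J$, and note that
$$
\mathrm{tr}\,V_{-J}B^+V_{-J}\le2\,\mathrm{tr}\,VB^+V+2\,\mathrm{tr}\,V_JB^+V_J\le2\,\mathrm{tr}\,VB^+V+2\sigma_Jt_J .
$$
For (3.2), apply (3.5) with $A=F=V_J$ to every cell of the areas outside $J$.

We turn to (3.3). Since $\Lambda\le2W+2Q$, facts (F3) and (F1) give
$$
\tau\le\mathrm{tr}\,(V+Q)(W+V+Q)^+\le3\,\mathrm{tr}\,(V+Q)(\Lambda+V+Q)^+ .
$$
Put $\Gamma=\Lambda/(k-1)$. By concavity and (2.7), $E\tau\le6\,\mathrm{tr}\,\Sigma(\Gamma+2\Sigma)^+$. By (F2), (2.7) and $\Sigma^2=\Sigma$, we have $\gamma\ge(k-1)\,\mathrm{tr}\,\Sigma(\Gamma+2\Sigma)^+$. This proves the first bound in (3.3).

Let $\kappa=E\sum_i\sigma_it_i$, which is finite because $t_i\le r-1$. For $i\ne j$, inequality (3.5) with $F=\Sigma$ and $A=V_j$ gives $E[\sigma_it_j]\lesssim pE[t_i+t_j]$. Therefore
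$$
E[\tau\,\mathrm{tr}\,V]\lesssim\kappa+pkE\tau\lesssim\kappa+p\gamma. \tag{3.6}
$$
It remains to show that $\kappa\lesssim\gamma$. We first prove the deterministic inequality
$$
\sigma_it_i\lesssim\mathrm{tr}\,V_iB^+V_i+\sum_{u\in i}\|\epsilon_u\|^2\,\mathrm{tr}\,V_i^uB^+. \tag{3.7}
$$
For $r=2$, the matrix $V_i$ has rank at most one, so $\sigma_it_i=\mathrm{tr}\,V_iB^+V_i$. For $r\ge3$, let $u$ and $v$ be the cells of area $i$ whose errors have the largest and second largest norms. Then $\sigma_i\lesssim\|\epsilon_u\|^2$, and there are two cases.

Suppose that $\|\epsilon_v\|\ge\|\epsilon_u\|/2$. Every difference of two errors in the area is a sum of at most two such differences, each of which avoids $u$ or avoids $v$. Thus $V_i\lesssim V_i^u+V_i^v$, which gives (3.7).

Suppose instead that $\|\epsilon_v\|<\|\epsilon_u\|/2$. Then $\|\rho_u\|\ge\|\epsilon_u\|/4$, so
$$
\sigma_i\lambda_u\lesssim\|\rho_u\|^2\lambda_u\asymp\|B^{+1/2}(V_i-V_i^u)\|^2\le2\,\mathrm{tr}\,V_iB^+V_i+2\sigma_i\,\mathrm{tr}\,V_i^uB^+ .
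$$
Together with $t_i\lesssim\mathrm{tr}\,V_i^uB^++\lambda_u$, this gives (3.7) again.

By (3.5) with $F=\Sigma$ and $A=V_i^u$, the last term of (3.7) has expectation $\lesssim pEt_i$. For the other term, the Cauchy–Schwarz inequality gives
$$
\sum_i\mathrm{tr}\,V_iB^+V_i=\mathrm{tr}\,VB^+V-\sum_i\mathrm{tr}\,V_iB^+(V-V_i)\le\mathrm{tr}\,VB^+V+\sum_i(t_i\xi_i)^{1/2}.
$$
From (3.1), (3.6) and $p\le k$ we get $\sum_iE\xi_i\lesssim k\gamma+\kappa$. Consequently
$$
\kappa\lesssim\gamma+pE\tau+\{(E\tau)(k\gamma+\kappa)\}^{1/2}\lesssim\gamma+\{\gamma(\gamma+\kappa)\}^{1/2}.
$$
Since $\kappa$ is finite, $\kappa\lesssim\gamma$. □

## 4 A Substitute for the Stein–Haff Identity

The matrix $N$ in (2.8) has mean zero, but it is correlated with $V\Xi$. We express $N$ as an average of contributions from blocks of about $k/d$ areas. Such a block has total leverage of order one on average. Permuting its errors therefore typically changes $\Xi$ only slightly in a suitably normalized Frobenius norm, however large $d$ is.

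In this section, $\psi$ is any function on $[0,1]$ with $|\psi|\le1$ and Lipschitz constant at most $1$.

### 4.1 An inequality for one block

Let $J$ be a set of $\ell$ areas. Let $Z_J$, $M_J$ and $U_J$ consist of the columns of $Z$, $M$ and $U$ indexed by $J$, centered at their averages over $J$. Put $S_J=V_J/a_0$ and
$$
c_\ell=\frac{\ell-1}{\ell(r-1)},\qquad N_J=Z_JU_J'-c_\ell S_J,\qquad B_J=Z_JZ_J'+V_J,\qquad P_J=1+\mathrm{tr}\,B_JB^+ .
$$
Note that $c_\ell\le c_k=a_0\le1$.

**Proposition 2.** *There is an integer $\ell_0\ge3$, depending only on $r$, such that for every fixed $J$ with $|J|=\ell\ge\ell_0$,*
$$
|E\,\mathrm{tr}\,V\Xi N_J|\lesssim\frac1\ell\,E\Big[P_J^4\,t_J(k+\sigma_J)+\frac{\xi_J+\min(1,t_J)\,\eta_J}{k}\Big]. \tag{4.1}
$$

### 4.2 Averaging over the blocks

Suppose that $k\ge\ell_0d$, and take $\ell=\lfloor k/d\rfloor$. Let $E_J$ denote the average over all sets $J$ of $\ell$ areas, with the data held fixed. Let $z_i$ and $u_i$ be the columns of $Z$ and $U$. Since $Z_JU_J'=\ell^{-1}\sum_{i<j,\ i,j\in J}(z_i-z_j)(u_i-u_j)'$, we have
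$$
E_JN_J=\frac{\ell-1}{k-1}\,N. \tag{4.2}
$$

Put $h_i=z_i'B^+z_i+t_i$. Then $h_i\le r$, $\sum_ih_i\le d$ and $P_J\le1+\sum_{i\in J}h_i$. Any $s$ distinct areas all lie in $J$ with probability at most $(\ell/k)^s$.

Expand $(1+\sum_{i\in J}h_i)^4t_J$ and $(1+\sum_{i\in J}h_i)^4t_J\sigma_J$ as multiple sums over areas. An index attached to a factor $h_i$ either repeats an earlier index and contributes a factor $\lesssim1$, or is new and contributes at most $(\ell/k)\sum_ih_i\le1$. Hence
$$
E_J[P_J^4t_J]\lesssim\frac\ell k\,\tau,\qquad E_J[P_J^4t_J\sigma_J]\lesssim\frac\ell k\sum_i\sigma_it_i+\Big(\frac\ell k\Big)^2\tau\,\mathrm{tr}\,V .
$$
By (3.3) and $p\ell\le k$, it follows that
$$
E_JE[P_J^4t_J(k+\sigma_J)]\lesssim\ell\gamma/k .
$$
Moreover, $E_JE[t_J\mathrm{tr}\,V]=E_JE[\sigma_J\tau]=(\ell/k)E[\tau\,\mathrm{tr}\,V]\lesssim\gamma$. Thus (3.1) and (3.2) give
$$
E_JE[\xi_J+\min(1,t_J)\eta_J]\lesssim\ell\gamma .
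$$
The average of the right side of (4.1) is therefore $\lesssim\gamma/k$. Dividing by the factor in (4.2), we obtain

**Corollary 1.** *If $k\ge\ell_0d$, and $\psi$ is bounded by $1$ with Lipschitz constant at most $1$, then*
$$
|E\,\mathrm{tr}\,V\Xi_\psi N|\lesssim\frac dk\,\gamma .
$$

### 4.3 Proofs

Fix $J$ with $\ell\ge3$. Condition on the errors outside $J$ and on the unordered collection of the $\nu=\ell r$ errors inside $J$. Those errors are then assigned to their cells by a uniform random permutation. Write $E_\pi$ for this conditional expectation, and put
$$
Q_J=U_JU_J',\qquad T=S_J+Q_J,\qquad D=M_JM_J'+T,\qquad L=M_JU_J',\qquad X=Q_J-E_\pi Q_J .
$$
The matrix $T$ is the total centered matrix of sums of squares and products of the errors in the block. So $T$ and $D$ do not depend on the permutation.

**Lemma 2.** *We have*
$$
E_\pi Q_J=c_\ell E_\pi S_J=\frac{\ell-1}{\nu-1}\,T,\qquad E_\pi[L\mid X]=0 .
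$$
*For matrices $F_1,F_2$ with $d$ rows that do not depend on the permutation,*
$$
\begin{aligned}
E_\pi\|F_1'LF_2\|^2&\lesssim\ell^{-1}(\mathrm{tr}\,F_1'DF_1)(\mathrm{tr}\,F_2'TF_2),\\
E_\pi\|F_1'XF_2\|^2&\lesssim\ell^{-1}(\mathrm{tr}\,F_1'TF_1)(\mathrm{tr}\,F_2'TF_2).
\end{aligned}\tag{4.3}
$$

These are classical randomization moments; compare Pitman (1938) and Tukey (1950). We include a derivation.

**Proof.** Let $x\in\mathbb R^\nu$ be a uniform random permutation of a vector with sum zero, and put $s^2=\|x\|^2/(\nu-1)$. Then
$$
Exx'=s^2(I-\nu^{-1}\mathbf 1\mathbf 1').
$$
Take for $x$ the centered values of $f'\epsilon_u$ in the block, where $f\in\mathbb R^d$, so that $\|x\|^2=f'Tf$. This gives the two means. It also gives
$$
E_\pi(g'Lf)^2=(g'M_JM_J'g)(f'Tf)/(\nu-1),
$$
and hence the first line of (4.3). Permuting whole areas fixes $X$ and permutes the columns of $U_J$, which sum to zero. Thus $E_\pi[L\mid X]=0$.

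A fourth moment of the coordinates of $x$ depends only on which of its four indices coincide. It is therefore a symmetric linear combination of products of Kronecker deltas, one for each partition of the four positions. Let $K$ be symmetric with $K\mathbf 1=0$. Partitions that contain a singleton contribute nothing to $E(x'Kx)^2$, so
$$
E(x'Kx)^2=\mu_1\{(\mathrm{tr}K)^2+2\,\mathrm{tr}K^2\}+\mu_2\sum_uK_{uu}^2,
$$
where $\mu_1$ and $\mu_2$ do not depend on $K$.

The choice $K=I-\nu^{-1}\mathbf 1\mathbf 1'$ gives
$$
s^4=\mu_1\frac{\nu+1}{\nu-1}+\frac{\mu_2}{\nu}.
$$
The choice $x'Kx=(x_1-x_2)^2$, with Jensen's inequality, gives $12\mu_1+2\mu_2\ge4s^4$. Together they imply $\mu_1\le s^4(\nu-1)/(\nu-3)\le2s^4$.

Now $f'Q_Jf=x'Kx$ for a projection $K$ of rank $\ell-1$ with constant diagonal and $K\mathbf 1=0$. Hence
$$
E_\pi(f'Xf)^2=2\mu_1\Big\{\ell-1-\frac{(\ell-1)^2}{\nu-1}\Big\}\le4\ell s^4\lesssim\frac{(f'Tf)^2}{\ell}.
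$$
Apply this to the vectors $cg\pm f/c$, polarize, and take the infimum over $c>0$. The result is $E_\pi(g'Xf)^2\lesssim\ell^{-1}(g'Tg)(f'Tf)$. Summing over the columns of $F_1$ and $F_2$ completes the proof. □

**Proof of Proposition 2.** Put $\bar V=E_\pi V$ and $\bar B=E_\pi B$. The matrix $B_0=B-B_J$ is nonnegative definite. It involves the errors in $J$ only through their overall mean, so it does not depend on the permutation. By Lemma 2,
$$
V-\bar V=-a_0X,\qquad B-\bar B=L+L'+(1-a_0)X,\qquad N_J=L+(1+c_\ell)X. \tag{4.4}
$$
Also $B_J\le2D$, $E_\pi B_J\asymp D$ and $E_\pi V_J\asymp T$. Hence, for every permutation,
$$
B\lesssim\bar B,\qquad D\lesssim\bar B,\qquad\bar B\le B_0+2D. \tag{4.5}
$$
Define the permutation-invariant quantities
$$
\begin{gathered}
P=1+\mathrm{tr}\,D\bar B^+,\qquad t=\mathrm{tr}\,T\bar B^+,\qquad\sigma=\mathrm{tr}\,T,\\
\xi=\mathrm{tr}\,TV_{-J}\bar B^+V_{-J},\qquad\eta=\mathrm{tr}\,TV_{-J}.
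\end{gathered}
$$
We first prove that
$$
|E_\pi\mathrm{tr}\,V\Xi N_J|\lesssim\frac1\ell\Big[P^4t(k+\sigma)+\frac{\xi+\min(1,t)\,\eta}{k}\Big]. \tag{4.6}
$$

By (4.5), all the matrices involved are supported on the range of $\bar B$. For Steps 1–3, restrict to that range and change coordinates so that $\bar B=I$. The quantity to be bounded becomes $E_\pi\mathrm{tr}\,\Omega V\Xi N_J$, where $\Omega>0$ is the former $\bar B$. In the new coordinates,
$$
\begin{gathered}
P=1+\mathrm{tr}\,D,\qquad t=\mathrm{tr}\,T,\qquad\sigma=\mathrm{tr}\,\Omega T,\\
\xi=\mathrm{tr}\,V_{-J}\Omega T\Omega V_{-J},\qquad\eta=\mathrm{tr}\,T\Omega V_{-J}\Omega .
\end{gathered}
$$
Let $\bar\Xi=\psi(\bar V)$ and $\zeta=\|L\|+\|X\|$. By (4.3), $E_\pi\zeta^2\lesssim Pt/\ell$.

*Step 1: the term with $\bar\Xi$ in place of $\Xi$.* Using (4.4), $E_\pi X=0$ and $E_\pi[L\mid X]=0$, we get
$$
|E_\pi\mathrm{tr}\,\Omega V\bar\Xi N_J|=a_0(1+c_\ell)\,|E_\pi\mathrm{tr}\,\Omega X\bar\Xi X|\le2E_\pi\|X\Omega^{1/2}\|^2\lesssim t\sigma/\ell. \tag{4.7}
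$$

*Step 2: the difference on $\mathcal A=\{B\ge I/2\}$.* On $\mathcal A$, the matrices $V$ and $B^{-1/2}$ have operator norms $\lesssim1$. Apply (F4) to the inverse square root and then to $\psi$ in (2.5). This gives
$$
\|\Xi-\bar\Xi\|\lesssim\|B-I\|+\|V-\bar V\|\lesssim\zeta .
$$
Consequently $|\mathrm{tr}\,\Omega V(\Xi-\bar\Xi)N_J|\lesssim\zeta\,\|N_J\Omega V\|$ on $\mathcal A$.

Since $V_J\le T$, we have $\|\Omega^{1/2}V_J\|^2\le t\sigma$. Thus
$$
\|N_J\Omega V\|\le\|N_J\Omega V_{-J}\|+(t\sigma)^{1/2}\|N_J\Omega^{1/2}\|,
$$
and (4.3) gives $E_\pi\|N_J\Omega V\|^2\lesssim P(\xi+t\sigma^2)/\ell$. By the Cauchy–Schwarz inequality,
$$
E_\pi\big[1_{\mathcal A}\,|\mathrm{tr}\,\Omega V(\Xi-\bar\Xi)N_J|\big]\lesssim\ell^{-1}P\{(t\xi)^{1/2}+t\sigma\}. \tag{4.8}
$$

*Step 3: the difference outside $\mathcal A$.* Outside $\mathcal A$ we have $\zeta>1/4$, so the conditional probability of $\mathcal A^c$ is $\lesssim Pt/\ell$. In addition, $\|L\|_{op}\lesssim t^{1/2}$ and $\|X\|_{op}\le t$ for every permutation. Hence $\mathcal A^c$ is empty unless $t\ge c_1$, where $c_1>0$ depends only on $r$.

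Write $N_J=Y_1Y_2'$ with
$$
Y_1=\big(Z_J,\ (c_\ell S_J)^{1/2}\big),\qquad Y_2=\big(U_J,\ -(c_\ell S_J)^{1/2}\big).
$$
Then $Y_1Y_1'\le B_J$ and $Y_2Y_2'\le T$. Since $VB^+V\le V$,
$$
|\mathrm{tr}\,\Omega V\Xi N_J|\le\|Y_2'\Omega VB^{+1/2}\|\,\|B^{+1/2}Y_1\|\le(\mathrm{tr}\,T\Omega V\Omega)^{1/2}(\mathrm{tr}\,B_JB^+)^{1/2}.
$$
The first trace on the right is at most $\eta+\sigma^2$. By (F3) and (4.5), the second satisfies
$$
\mathrm{tr}\,B_J(B_0+B_J)^+\le\mathrm{tr}\,2D(B_0+2D)^+\le2P .
$$
Similarly, since $V^2\lesssim V$,
$$
|\mathrm{tr}\,\Omega V\bar\Xi N_J|\le\|Y_2'\Omega V\|\,\|Y_1\|\lesssim\{P(\eta+\sigma^2)\}^{1/2}.
$$
Both bounds hold even when $B$ is singular. Therefore
$$
E_\pi\big[1_{\mathcal A^c}\,|\mathrm{tr}\,\Omega V(\Xi-\bar\Xi)N_J|\big]\lesssim\ell^{-1}1_{\{t\ge c_1\}}P^{3/2}\,t\,(\eta^{1/2}+\sigma). \tag{4.9}
$$

Because $P\ge\max(1,t)$, we have
$$
P(t\xi)^{1/2}\le kP^2t+\frac\xi k,\qquad 1_{\{t\ge c_1\}}P^{3/2}t\,\eta^{1/2}\lesssim kP^4t+\frac{\min(1,t)\,\eta}{k}.
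$$
Adding (4.7)–(4.9) now proves (4.6).

*Step 4: return to the observed leverages.* We go back to the original coordinates. Let $F\ge0$ not depend on the permutation. Decomposing $F$ into terms of rank one and using (4.3) shows the following:

- $\mathrm{tr}\,FV_J$ has conditional mean $\asymp\mathrm{tr}\,FT$ and conditional standard deviation $\lesssim\ell^{-1/2}\mathrm{tr}\,FT$;
- $\mathrm{tr}\,FB_J$ has conditional mean $\asymp\mathrm{tr}\,FD$ and conditional standard deviation $\lesssim\ell^{-1/2}\mathrm{tr}\,FD$.

Consider the five variables
$$
\mathrm{tr}\,B_J\bar B^+,\qquad\mathrm{tr}\,V_J\bar B^+,\qquad\mathrm{tr}\,V_J,\qquad\mathrm{tr}\,V_JV_{-J}\bar B^+V_{-J},\qquad\mathrm{tr}\,V_JV_{-J}.
$$
By Chebyshev's inequality, there is $\ell_0$, depending only on $r$, such that for $\ell\ge\ell_0$ all five are at least half their conditional means with conditional probability at least $1/2$. On that event, $B\lesssim\bar B$ and (F1) give
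$$
P\lesssim P_J,\qquad t\lesssim t_J,\qquad\sigma\lesssim\sigma_J,\qquad\xi\lesssim\xi_J,\qquad\eta\lesssim\eta_J .
$$
Hence the bracket in (4.6) is $\lesssim$ the conditional expectation of the bracket in (4.1). Removing the conditioning completes the proof. □

## 5 Dominance in the Fixed Effects and Mixed Models

It remains to bound the first term of (2.8) from below. This step uses the order restriction in the same way as Section 5.2 of Kubokawa and Srivastava (1999).

**Proof of Theorem 1.** We take $C_r\ge\max(\ell_0,6)$. For $a$ in the stated range,
$$
1\ge\vartheta\ge\frac{k-1-p-q}{k-1}\cdot\frac{n}{n+p+1}\ge1-\frac{3(p+q)}{k}\ge\frac12. \tag{5.1}
$$
So $\psi_\vartheta$ is bounded by $2$ and has Lipschitz constant at most $8$. Since $\Xi_\psi$ is linear in $\psi$, Corollary 1 gives
$$
2\,|E\,\mathrm{tr}\,V\Xi N|\le C_r'\,\frac{p+q}{k}\,\gamma \tag{5.2}
$$
for a constant $C_r'$ depending only on $r$.

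Write $V=\sum_jv_ja_ja_j'$ and $W=\sum_jw_ja_ja_j'$ as in (2.6), keeping only the indices with $v_j+w_j>0$. Put
$$
f_j(\delta)=2v_j\delta-w_j\delta^2,\qquad\delta_j=\min(1,\vartheta v_j/w_j),\qquad\delta_j^*=\min(1,v_j/w_j).
$$
Then
$$
\mathrm{tr}(2V\Xi V-V\Xi W\Xi V)=\sum_j\|a_j\|^2f_j(\delta_j).
$$
The function $f_j$ is concave, vanishes at $0$, and attains its maximum over $[0,1]$ at $\delta_j^*$. Since $\vartheta\delta_j^*\le\delta_j\le\delta_j^*$, we have $f_j(\delta_j)\ge\vartheta f_j(\delta_j^*)$. The first term of (2.8) is thus at least $\vartheta\gamma^*$, where
$$
\gamma^*=E\sum_j\|a_j\|^2f_j(\delta_j^*).
$$

We need two lower bounds on $\gamma^*$. First,
$$
f_j(\delta_j^*)\ge f_j\Big(\frac{v_j}{v_j+w_j}\Big)\ge\frac{v_j^2}{v_j+w_j},
$$
so $\gamma^*\ge\gamma$.

Second, every symmetric matrix $\Delta_*$ with $0\le\Delta_*\le I$ satisfies $2v_j\Delta_*-w_j\Delta_*^2\le f_j(\delta_j^*)I$. Take the nonrandom matrix
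$$
\Delta_*=\mathrm{diag}\big(\{I_p+\Lambda_1/(k-1)\}^{-1},\,0\big).
$$
By (2.7) and $k-1\ge m$,
$$
\gamma^*\ge E\,\mathrm{tr}(2\Delta_*V-\Delta_*^2W)=(k-1)\,\mathrm{tr}\,\Delta_*\ge m\,\mathrm{tr}\,(I_p+m^{-1}\Lambda_1)^{-1}. \tag{5.3}
$$

Now set $C_r=\max(\ell_0,6,C_r'+3)$. Combining (2.8), (5.1), (5.2) and $\gamma\le\gamma^*$ gives
$$
r\{R(\overline Y)-R(\widehat\Theta_a)\}\ge\Big(1-C_r\frac{p+q}{k}\Big)\gamma^* .
$$
Together with (5.3), this is part (1) in the coordinates where the error covariance is $I_p$.

For part (2), return to the notation of Section 2.1 and apply part (1) conditionally on $\Theta$. In the mixed model, $E\Lambda_1=mr\Sigma_A$. The function $\Lambda_1\mapsto\mathrm{tr}\,\Sigma(\Sigma+m^{-1}\Lambda_1)^{-1}$ is convex, so its expectation is at least $\mathrm{tr}\,\Delta$. The conclusion follows from (2.3). □

## 6 Optimality of the Order $p/k$

Following Efron and Morris (1972, 1976), we measure a predictor in the mixed model by its relative savings loss
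$$
\mathrm{RSL}(\widehat\Theta)=\frac{R(\widehat\Theta)-R(\widehat\Theta^B)}{R(\overline Y)-R(\widehat\Theta^B)} .
$$
The order $p/k$ already appears in their normal-theory calculations. The next proposition gives the lower bound in the form we need, by a standard conjugate prior argument.

**Proposition 3.** *Let $q=1$ and $k\ge8$. For every predictor, the supremum of the relative savings loss over normal mixed models with $\beta=0$ and $\Sigma=I_p$ is at least $p/(p+2k)$.*

**Proof.** The columns of $Z_0=\sqrt r\,\overline Y$ are independent $\mathcal N_p(0,\Delta^{-1})$, and any $0<\Delta<I_p$ can occur. The within-area residuals are ancillary and independent of $(Z_0,\Theta)$. Writing $\sqrt r\,\widehat\Theta=Z_0-G$, we have
$$
r\{R(\overline Y)-R(\widehat\Theta)\}=E[2\,\mathrm{tr}\,G'\Delta Z_0-\|G\|^2].
$$
Averaging over a prior $\Pi$ for $\Delta$ and maximizing over $G$ gives
$$
1-\sup\mathrm{RSL}(\widehat\Theta)\le\frac{\varrho(\Pi)}{k-1},\qquad\varrho(\Pi)=\frac{E\|E[\Delta\mid Z_0]Z_0\|^2}{E\,\mathrm{tr}\,\Delta}. \tag{6.1}
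$$
The ratio $\varrho$ is unchanged when $\Delta$ is multiplied by a positive scalar. Hence (6.1) holds for every prior with bounded support on the positive definite matrices. By truncation and dominated convergence, it holds for every such prior with $E\,\mathrm{tr}\,\Delta<\infty$, bounded or not.

Take $\Pi=\mathcal W_p(I_p,p)$ and put $s=p+k$. Then $E\,\mathrm{tr}\,\Delta=p^2$ and $E[\Delta\mid Z_0]=sK$, where $K=(I_p+Z_0Z_0')^{-1}$. The numerator of $\varrho$ is therefore $s^2E\,\mathrm{tr}\,K(I_p-K)$.

Represent $\Delta=X_1X_1'$ and $Z_0=\Delta^{-1/2}X_2$, where $(X_1,X_2)$ is a $p\times s$ standard normal matrix. Then $K$ has the same eigenvalues as the upper $p\times p$ block of the projection onto the row space of $(X_1,X_2)$. Thus $\mathrm{tr}\,K(I_p-K)$ is the sum of the squares of $pk$ off-diagonal entries of that projection. A diagonal entry has the $\mathrm{Beta}(p/2,k/2)$ distribution. By idempotence and symmetry, each off-diagonal entry therefore has second moment $pk/\{s(s-1)(s+2)\}$. It follows that
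$$
\varrho(\Pi)=\frac{k^2}{s+1-2/s}.
$$
For $k\ge8$,
$$
(k-1)(s+1-2/s)\ge k^2+p(k-1)-3\ge k^2+pk/2 .
$$
Substituting in (6.1) proves the proposition. □

Combining this with Theorem 1, we get

**Corollary 2.** *Let $q=1$ and $k>C_r(p+1)$. With the supremum taken over all mixed models of Section 2.1,*
$$
\frac{p}{3k}\le\inf_{\widehat\Theta}\sup\mathrm{RSL}(\widehat\Theta)\le\sup\mathrm{RSL}(\widehat\Theta_{m/n})\le2C_r\frac pk .
$$
*Moreover, let $q=1$ and $r$ be fixed, and let $k\to\infty$ with $p=p(k)$. The worst-case relative savings loss can be made to tend to zero if and only if $p/k\to0$, and in that case the usual EBLUP achieves this.*

## 7 Remarks

**Remark 1.** Under normality, truncation is a refinement of a predictor that already dominates the direct estimator. Under (A2), Theorem 1 is false without it. Take $p=1$ and errors equal to $\pm1$ with probability $1/2$ each, and fix an outcome of the errors for which $S>0$. As $\Theta$ approaches the negative of the area means of those errors, $W_1$ tends to zero on that outcome. The squared norm $a^2S^2/(rW_1)$ of the untruncated correction then diverges. So the untruncated rule has unbounded risk in the fixed effects model, for every $k$.

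**Remark 2.** We have not evaluated $C_r$, and the value implied by the proof is large. We also do not know whether it can be taken independent of $r$ for the predictor (2.4). If $r$ is even, one can first average each half of the replications in every area. This gives a model with two replications and the same direct estimator and BLUP. The resulting predictor satisfies the conclusions of Theorem 1 with the absolute constant $C_2$.

**Remark 3.** The intercept, the equal replications and the common error distribution all enter through Lemma 2. They yield $E_\pi[L\mid X]=0$, which removes from (4.7) a term due to the skewness of the errors. No claim is made here for models that lack one of these three features.
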